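# RANK-FREE AND EXACT PRIVACY OF THE SKETCHED GAUSSIAN MECHANISM ON MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sketched Gaussian Mechanism on Matrix (SGMM) multiplies an $m\times r$ statistic of Frobenius norm at most $\tau$ by a hidden Gaussian matrix with $b$ rows, and then adds Gaussian noise. Its existing analysis asks for noise variance of order $\sqrt r\,\tau^2\sqrt{\ln(1/\delta)/b}\,/\epsilon$.

We determine the exact worst-case privacy curve of SGMM. For $b,r\ge2$ and noise variance at least $\tau^2/(2b)$, one pair of rank-one matrices is the worst input at every $\epsilon$, among matrices of all ranks. This gives the least admissible noise for every target with $\delta\le e^{-\epsilon/2}/2$, together with the exact Rényi curve and tight adaptive composition. The factor $\sqrt r$ disappears. A term of order $\tau^2\ln(1/\delta)/(b\epsilon)$, absent from the earlier statement, is shown to be necessary. We also prove a rank-free guarantee, with the same leading Rényi constant, under Schatten-4 clipping and for all sketches with independent isotropic sub-Gaussian rows.

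## 1 INTRODUCTION

In federated fine-tuning with Low-Rank Adaptation (LoRA) (Hu et al., 2022; Sun et al., 2024), clients repeatedly send tall matrices with $r$ columns to a server. Sketching shortens these messages. If the server does not know the sketching matrix, sketching also helps to hide their content.

Li et al. (2025) quantified this effect for vectors. Anonymous (n.d.), which we call the SGMM paper, extended the analysis to matrices. Its main result, Theorem 2.3 there, asserts $(\epsilon,\delta)$-differential privacy (DP) for $\epsilon\le c_3$ and all $\delta>0$ whenever the noise variance satisfies

$$\sigma^2\ge \frac{c_4\sqrt r\,\tau^2\sqrt{\ln(1/\delta)}}{\sqrt b\,\epsilon}.\tag{1}$$

Sharp analyses of Gaussian sketches are known when neighboring inputs differ by the removal of one row. Lev et al. (2025) give the Rényi curve, and Wei et al. (2023) give the exact $(\epsilon,\delta)$ curve. In that setting the output covariance changes in a single direction. In SGMM the whole matrix can change, so the covariance can grow in many directions and shrink in many others. The worst case is then an optimization over all spectra of this change.

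In this paper we solve that optimization. The main tool is a merging lemma: two directions of growth can be merged into one without decreasing the privacy curve anywhere, provided there is a direction of shrinkage of comparable size. Repeated merging leaves one direction of each kind. The resulting guarantee is attained, so no analysis based on the norm bound alone can improve it. A convenient consequence is that (1) can be replaced by

$$\sigma^2\ge\frac{\tau^2}{\epsilon}\left(\sqrt{\frac{2\ln(1/\delta)+\epsilon}{b}}+\frac{\ln(1/\delta)}{b}\right).\tag{2}$$

We then weaken the hypotheses on both the norm and the sketch. For sub-Gaussian sketches, this answers the privacy part of the open problem that ends the SGMM paper.

Section 2 states the guarantees and outlines the main proof. Section 3 applies them to federated LoRA, and Section 4 concludes. Appendix A discusses related work, and Appendix B contains the full proofs.

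## 2 Exact Privacy Guarantee of SGMM

We measure privacy by the whole curve of admissible $(\epsilon,\delta)$, as in Dong et al. (2022) and Zhu et al. (2022).

**Definition 2.1 (Privacy profile and domination).** The profile of an ordered pair of laws $\mathcal E=(P,Q)$ is

$$\delta_{\mathcal E}(\epsilon)=\sup_S\,\{P(S)-e^\epsilon Q(S)\},\qquad\epsilon\in\mathbb R .$$

We write $\mathcal E\preceq\mathcal F$ if $\delta_{\mathcal E}\le\delta_{\mathcal F}$ on $\mathbb R$. A mechanism is $(\epsilon,\delta)$-DP if the output laws of every ordered pair of neighboring datasets have profile at most $\delta$ at $\epsilon$.

The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$.

### 2.1 Privacy with Gaussian Sketches

**Definition 2.2 (SGMM; Anonymous, n.d.).** Given $\gamma=\gamma(D)\in\mathbb R^{m\times r}$, release $R\gamma+\xi$. Here $R\in\mathbb R^{b\times m}$ and $\xi\in\mathbb R^{b\times r}$ have independent centered Gaussian entries, of variances $1/b$ and $\sigma^2$ respectively. The matrix $R$ is not released. We denote the output law by $P_\gamma$.

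Throughout the paper,

$$s=\frac{\tau^2}{b\sigma^2}.$$

Let $G,G'$ be independent Gamma variables of shape $b/2$ and scale $1$, and define

$$\delta_{b,s}(\epsilon)=\mathbb E\left(1-\exp\Big(\epsilon-sG+\frac{s}{1+s}G'\Big)\right)_+ .\tag{3}$$

**Theorem 2.1 (Exact privacy of SGMM).** Let $b\ge2$ and $\|\gamma\|_{\rm F},\|\gamma'\|_{\rm F}\le\tau$.

1. If $s\le2$, then for all $m$, $r$ and $\epsilon\in\mathbb R$,
$$\delta_{(P_\gamma,P_{\gamma'})}(\epsilon)\le\delta_{b,s}(\epsilon).$$
For $r\ge2$, the pair $\gamma=\tau e_1e_1^\top$, $\gamma'=\tau e_1e_2^\top$ gives equality at every $\epsilon$.
2. If $s>2$, put $n=\lceil s\rceil-1$. Then $(P_\gamma,P_{\gamma'})\preceq(P_\beta,P_{\beta'})$ for some $\beta,\beta'\in\mathbb R^{n\times2n}$ with Frobenius norm $\tau$ and orthogonal row spaces. In particular, the worst-case profile is the same for all $m\ge n$ and $r\ge2n$.
3. The constant $2$ in part 1 cannot be replaced by $3$. For $s=3$, $m\ge2$ and $r\ge3$, the inequality fails for some $\gamma,\gamma'$ and $\epsilon$.

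**Corollary 2.2 (Exact Rényi curve).** Let $b\ge1$, $s\le2$ and $1<\alpha<1+1/s$. If $\|\gamma\|_{\rm F},\|\gamma'\|_{\rm F}\le\tau$, then

$$D_\alpha(P_\gamma\|P_{\gamma'})\le-\frac{b}{2(\alpha-1)}\ln\left(1-\frac{\alpha(\alpha-1)s^2}{1+s}\right).$$

The pair in Theorem 2.1(1) attains this bound. Its divergence is infinite for $\alpha\ge1+1/s$.

Call $\sigma^2$ *admissible* if SGMM is $(\epsilon,\delta)$-DP for every statistic with $\|\gamma(D)\|_{\rm F}\le\tau$.

**Theorem 2.3 (Optimal noise).** Let $\epsilon>0$, $0<\delta<1$ and $L=\ln(1/\delta)$.

1. If $b,r\ge2$ and $\delta\le e^{-\epsilon/2}/2$, then $\sigma^2$ is admissible if and only if $\delta_{b,s}(\epsilon)\le\delta$.
2. For all $b,r\ge1$ and $\epsilon\le2L$, every $\sigma^2$ satisfying (2) is admissible.
3. If $r\ge2$, $\epsilon\le1$ and $\delta\le\min\{\epsilon^2/4,e^{-8}\}$, then every admissible $\sigma^2$ satisfies
$$\sigma^2\ge\frac{\tau^2}{32\,\epsilon}\left(\sqrt{\frac Lb}+\frac Lb\right).$$

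**Remark 2.1.** For $\epsilon\le1\le L\le b$, condition (2) improves (1) by a factor of order $\sqrt r$. The Rényi bound of the SGMM paper is $r\alpha^2bs^2/(\alpha-1)$, whereas the exact value is about $\alpha bs^2/2$ when $\alpha s$ is small. □

**Remark 2.2.** Fix $b$, $r\ge2$ and a small $\epsilon$, and let $\delta\to0$. Theorem 2.3(3) requires variance of order $L$, while (1) allows order $\sqrt L$. So (1) cannot be sufficient for all $\delta$ with a fixed constant. The reason is that the true divergence is infinite at large orders $\alpha$, where the earlier Rényi bound is finite. □

We now outline the proof of Theorem 2.1, which is completed in Appendix B.1. For $x,z>0$, define the pairs

$$W_x=\big(\mathcal N(0,(1+x)I_b),\,\mathcal N(0,I_b)\big),\qquad\overline W_z=\big(\mathcal N(0,I_b),\,\mathcal N(0,(1+z)I_b)\big).$$

Products of pairs are taken componentwise. The first step diagonalizes the two covariances and keeps track of their traces.

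**Lemma 2.4 (Reduction).** If $\|\gamma\|_{\rm F},\|\gamma'\|_{\rm F}\le\tau$, then $(P_\gamma,P_{\gamma'})$ has the same profile as some product $\bigotimes_iW_{x_i}\otimes\bigotimes_j\overline W_{z_j}$ with $\sum_ix_i\le s$ and $\sum_jz_j\le s$.

It is tempting to replace $W_{x_1}\otimes W_{x_2}$ by $W_{x_1+x_2}$, but the second pair never dominates the first. Indeed, the suprema of $dQ/dP$ are $((1+x_1)(1+x_2))^{b/2}$ and $(1+x_1+x_2)^{b/2}$, and the first is larger. A factor of the opposite kind repairs this.

**Lemma 2.5 (Merging).** If $b\ge2$ and $x_1+x_2\le\min\{2,2z\}$, then

$$W_{x_1}\otimes W_{x_2}\otimes\overline W_z\ \preceq\ W_{x_1+x_2}\otimes\overline W_z .$$

To prove this, we write the difference of the profiles as an average of translates of a function with one sign change. The factor $\overline W_z$ convolves that function with an exponential law, and a scalar inequality shows that the result is nonnegative.

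When $s\le2$, the largest entry of the two lists always permits a merge in the other list. This leads to $W_s\otimes\overline W_s$, whose profile is (3).

### 2.2 Privacy with Weaker Clipping and Sub-Gaussian Sketches

The Schatten-4 norm $\|\gamma\|_{S_4}=\|\gamma^\top\gamma\|_{\rm F}^{1/2}$ is at most $\|\gamma\|_{\rm F}$, and it can be smaller by a factor $r^{1/4}$.

**Definition 2.3.** A sketch $R$ is *$K$-sub-Gaussian* if the rows $\rho_i$ of $\sqrt b\,R$ are independent, have identity covariance, and satisfy $\mathbb Ee^{\langle w,\rho_i\rangle}\le e^{K|w|^2/2}$ for all $w$.

Such rows are centered, and $K\ge1$. Gaussian and random-sign sketches have $K=1$. We keep the notation $P_\gamma$ for the law of $R\gamma+\xi$.

**Theorem 2.6.** There are absolute constants $C,C'$ with the following property. Let $R$ be $K$-sub-Gaussian and $\|\gamma\|_{S_4},\|\gamma'\|_{S_4}\le\tau$. For $1<\alpha\le1/(64Ks)$,

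$$\left|D_\alpha(P_\gamma\|P_{\gamma'})-\frac{\alpha\,\|\gamma^\top\gamma-\gamma'^\top\gamma'\|_{\rm F}^2}{4b\sigma^4}\right|\le Cb\alpha^2K^3s^3 .$$

Consequently, for $0<\epsilon\le L=\ln(1/\delta)$, the mechanism is $(\epsilon,\delta)$-DP on statistics with $\|\gamma(D)\|_{S_4}\le\tau$ whenever

$$\sigma^2\ge\frac{\tau^2}{\epsilon}\left(\sqrt{\frac{6L}{b}}+\frac{C'K^3L}{b}\right).$$

**Remark 2.3.** Schatten-4 clipping is the weakest Schatten clipping with a rank-free guarantee. Let $p>4$ and $m\ge r$. On the Schatten-$p$ ball of radius $\tau$, the maximum of $\|\gamma^\top\gamma\|_{\rm F}$ is $r^{1/2-2/p}\tau^2$, attained at equal singular values. Apply the two-sided estimate to this matrix and $\gamma'=0$. For a fixed Rényi target and $b\to\infty$, the required variance carries the factor $r^{1/2-2/p}$. Thus the $\sqrt r$ in (1) is the cost of spectral-norm clipping, $p=\infty$. □

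## 3 Application in Federated LoRA Algorithms

In federated LoRA, clients use earlier sketching matrices to decode the server's broadcasts. Later inputs therefore depend on randomness that the server has not seen. Theorem 2.1 covers this dependence because it compares any two matrices in the ball.

**Theorem 3.1 (Tight composition).** Let $b\ge2$ and $s\le2$. In round $t=1,\dots,T$, release $Y_t=R_t\gamma_t+\xi_t$, with fresh $R_t,\xi_t$ as in Definition 2.2. The matrix $\gamma_t$ may be any randomized function of the dataset and of all earlier inputs, sketches and noise, subject to $\|\gamma_t\|_{\rm F}\le\tau$.

For any two datasets, the laws of $(Y_1,\dots,Y_T)$ have profile at most $\delta_{bT,s}$. For $r\ge2$, this bound is attained by inputs that do not depend on $t$.

In SGMM-FFA-LoRA (Anonymous, n.d., Algorithm 1), each round selects $N$ clients independently of the data. Each selected client clips its adapter to Frobenius norm $\tau_B$, applies a fresh sketch common to the round, and adds its own noise of variance $\sigma^2$.

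**Corollary 3.2.** Let $b\ge2$ and $0<\epsilon\le2L$, where $L=\ln(1/\delta)$. The record of all selections and all individual client messages over $T$ rounds is client-level $(\epsilon,\delta)$-DP if

$$\sigma^2\ge\frac{N\tau_B^2}{\epsilon}\left(\sqrt{\frac{T(2L+\epsilon)}{b}}+\frac Lb\right).$$

This holds for every LoRA rank, and even if the data of all clients are replaced.

**Remark 3.1.** The sketches must be hidden from the observer. If $R$ is revealed, the Kullback–Leibler divergence of one release is $\|\gamma-\gamma'\|_{\rm F}^2/(2\sigma^2)$, as for the ordinary Gaussian mechanism. Corollary 3.2 therefore does not protect against a client holding $R_t$, and it does not cover the decoded model. We also claim no amplification by client sampling, since a client's data can influence later rounds through the hidden decoded state. □

## 4 Conclusion

Under Frobenius clipping, the least noise that makes SGMM private is determined by one pair of rank-one matrices, for all $b,r\ge2$ and $\delta\le e^{-\epsilon/2}/2$. A rank-free guarantee persists under Schatten-4 clipping and for sub-Gaussian sketches. We have not determined for which $s\in(2,3)$ the rank-one pair remains extremal, nor the exact profile for $b=1$.

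## REFERENCES

Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Manuscript under review, n.d.

D. Bilyk, S. Neumayer, and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

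Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 13, 1963.

O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, and A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

Q. Li, Z. Chen, and A. Banerjee. Sketched Gaussian mechanism for private federated learning. arXiv:2509.08195, 2025.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46, 2018.

F. Roosta-Khorasani and G. J. Székely. Schur properties of convolutions of gamma random variables. *Metrika*, 78, 2015.

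O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.

Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. arXiv:2403.12313, 2024.

Y. Wei, Y. Lu, M. Magdon-Ismail, and V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243, 2023.

Y. Yu. On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. *Ann. Appl. Probab.*, 27, 2017.

R. Zhang. When is rank one worst for randomized gradient clipping? arXiv:2612.24559, 2026.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A Related Work

**Privacy of Gaussian sketches.** The subject goes back to Blocki et al. (2012) and Sheffet (2019). Lev et al. (2025) give the tight Rényi curve for removal of a row, which corresponds to a single factor $W_x$ or $\overline W_z$. Wei et al. (2023) express the profile of any fixed Gaussian pair through generalized chi-square distributions, and find the worst case for row removal. Lev et al. (2026) bound the Rényi divergence under rank-two covariance changes. Hu et al. (2026) study a related mechanism that multiplies by a Wishart matrix.

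The diagonalization in Lemma 2.4 is standard and also appears in the SGMM paper. That paper bounds each of the $r$ resulting terms by the largest one, which produces its factor $\sqrt r$. Keeping the trace constraint is enough to remove this factor. Exactness requires the merging lemma.

**Extremal spectra.** Comparison by counting sign changes is classical (Karlin & Novikoff, 1963). Roosta-Khorasani & Székely (2015) and Yu (2017) compare positively weighted Gamma sums. The closest result in spirit is that of Zhang (2026), who shows that rank one is the worst spectrum for randomized gradient clipping in an explicit noise regime. There the sketch estimates a norm, and the privacy test is a mixture of Gaussian mean shifts. Here the sketched matrix is released, and the privacy loss is a Gamma sum with weights of both signs.

**Tools.** Dominating pairs, their composition and their transforms are developed by Dong et al. (2022) and Zhu et al. (2022). The moment identity in Appendix B.3 is standard in Gaussian testing (Ingster & Suslina, 2003). The lower-tail argument there follows Paouris & Valettas (2018). The same combination of Ehrhard's and Chebyshev's inequalities appears in Bilyk et al. (2026, Proposition 2.6).

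## B Privacy Analysis

In every pair below, the two laws are mutually absolutely continuous. The *privacy loss* $\Lambda_{\mathcal E}$ of $\mathcal E=(P,Q)$ is $\ln(dP/dQ)$ evaluated at a sample from $P$. Then $\delta_{\mathcal E}(\epsilon)=\mathbb E(1-e^{\epsilon-\Lambda_{\mathcal E}})_+$. We use three elementary facts.

* **(P1)** Losses add under products, so $\delta_{\mathcal E\otimes\mathcal F}(\epsilon)=\mathbb E\,\delta_{\mathcal E}(\epsilon-\Lambda_{\mathcal F})$. Hence multiplying by a common factor preserves $\preceq$. Restricting to events of the first factor gives $\mathcal E\preceq\mathcal E\otimes\mathcal F$.
* **(P2)** Taking complements gives $\delta_{(Q,P)}(\epsilon)=1-e^\epsilon+e^\epsilon\delta_{(P,Q)}(-\epsilon)$. Hence reversing both pairs preserves $\preceq$.
* **(P3)** For $t>0$, Tonelli's theorem gives
$$\int_{\mathbb R}e^{t\epsilon}\delta_{\mathcal E}(\epsilon)\,d\epsilon=\frac{\mathbb Ee^{t\Lambda_{\mathcal E}}}{t(t+1)}=\frac{e^{tD_{1+t}(P\|Q)}}{t(t+1)}.$$
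Hence $\preceq$ orders the Rényi divergences of all orders above $1$.

Put $k=b/2$, and let $G_a$ denote a Gamma variable of shape $a$ and scale $1$, with $G_0=0$. The Gaussian densities give

$$\Lambda_{W_x}\overset d=xG_k-k\ln(1+x),\qquad\Lambda_{\overline W_z}\overset d=k\ln(1+z)-\frac z{1+z}G_k.\tag{4}$$

In particular, $W_s\otimes\overline W_s$ has profile $\delta_{b,s}$. Define

$$\psi_x(t)=-\ln(1-tx)-t\ln(1+x),\qquad t<1/x.$$

The two losses in (4) have logarithmic moment generating functions $k\psi_x(t)$ and $k\psi_z(-1-t)$.

### B.1 Proof of Theorem 2.1

*Proof of Lemma 2.4.* Put $A=\gamma^\top\gamma/(b\sigma^2)$ and $A'=\gamma'^\top\gamma'/(b\sigma^2)$. Both are positive semidefinite with trace at most $s$. After division by $\sigma$, the output rows are independent with law $\mathcal N(0,I+A)$ or $\mathcal N(0,I+A')$.

Let $J=(I+A')^{-1/2}$, and let $\lambda_i$ be the eigenvalues of $J(I+A)J$. An invertible linear map turns the two row laws into $\mathcal N(0,\operatorname{diag}\lambda)$ and $\mathcal N(0,I)$. A coordinate with $\lambda_i>1$ contributes $W_{\lambda_i-1}$. After rescaling, a coordinate with $\lambda_i<1$ contributes $\overline W_{1/\lambda_i-1}$. The other coordinates do not affect the profile.

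Let $\Pi$ project onto the eigenvectors with $\lambda_i>1$. Since $J$ is a contraction,

$$\sum_i(\lambda_i-1)_+=\operatorname{tr}\big(\Pi J(A-A')J\big)\le\operatorname{tr}(JAJ)\le\operatorname{tr}A\le s.$$

Exchanging $A$ and $A'$ replaces each $\lambda_i$ by $1/\lambda_i$, which gives the other bound. □

The merging lemma rests on the following scalar inequality. For $x=x_1+x_2$, write $\Delta=\psi_x-\psi_{x_1}-\psi_{x_2}$.

**Lemma B.1.** If $x_1,x_2>0$, $x\le2$, $\alpha>1$ and $\alpha x\le4$, then $\Delta(-\alpha)\ge0$.

*Proof.* With $p=x_1x_2\le x^2/4$, we have

$$\Delta(-\alpha)=F(p):=\ln\Big(1+\frac{\alpha^2p}{1+\alpha x}\Big)-\alpha\ln\Big(1+\frac p{1+x}\Big).$$

Put $a_1=\alpha^2/(1+\alpha x)$ and $a_2=1/(1+x)$. The derivative $F'(p)$ has the sign of $a_1-\alpha a_2-(\alpha-1)a_1a_2p$, which decreases in $p$. So the minimum of $F$ on $[0,x^2/4]$ is at an endpoint. We have $F(0)=0$ and

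$$F(x^2/4)=\ell(\alpha x)-\alpha\ell(x),\qquad\text{where }\ell(u)=\ln\frac{(2+u)^2}{4(1+u)}.\tag{5}$$

It remains to show that $\ell(\alpha x)/(\alpha x)\ge\ell(x)/x$.

The derivative $\ell'(u)=u/((1+u)(2+u))$ increases up to $\sqrt2$ and then decreases. The function $u\ell'-\ell$ vanishes at $0$ and has derivative $u\ell''$. It therefore changes sign at most once, from positive to negative. So $\ell(u)/u$ first increases and then decreases.

Moreover, $\ell(4)=\ln\frac95>\ln\frac{16}9=2\ell(2)$. Hence $\ell(u)/u$ increases on $(0,2]$ and is at least $\ell(2)/2$ on $[2,4]$. Since $x\le2$ and $x<\alpha x\le4$, the claim follows. □

Say that $f:(0,\infty)\to\mathbb R$ *crosses upward* if, for some $v_0\in[0,\infty)$, we have $f\le0$ on $(0,v_0)$ and $f\ge0$ on $(v_0,\infty)$. Multiplication by a positive function preserves this property.

**Lemma B.2.** Suppose that $f$ crosses upward and is integrable on $(v,\infty)$ for all $v>0$. Then $v\mapsto\int_v^\infty f$ crosses upward. If also $f$ is integrable on $(0,\infty)$ and $\int_0^\infty f\ge0$, then $\int_v^\infty f\ge0$ for all $v\ge0$.

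*Proof.* The tail integral is nondecreasing up to $v_0$ and nonnegative after $v_0$. □

*Proof of Lemma 2.5.* Let $x=x_1+x_2$ and $\alpha=1+1/z$. The hypothesis gives $x\le2$ and $\alpha x=x+x/z\le4$.

**Step 1: an integral representation.** For $a>0$ and $v\ge0$, put

$$h_a(v)=\int_v^\infty(1-e^{v-w})\,\frac{e^{-w/a}}w\,dw,$$

and put $h_a(v)=0$ for $v<0$. Direct integration gives

$$t(t+1)\int_0^we^{tv}(1-e^{v-w})\,dv=e^{tw}-1-t(1-e^{-w}).$$

Integrate against $e^{-w/a}\,dw/w$ and use Frullani's formula. For $t<1/a$ with $t\ne0,-1$, this yields $\int e^{tv}h_a(v)\,dv=\psi_a(t)/(t(t+1))$. Also $0\le h_a\le h_a(0)=\ln(1+a)$.

Thus the bounded function $H=h_x-h_{x_1}-h_{x_2}$ satisfies

$$\int_0^\infty e^{tv}H(v)\,dv=\frac{\Delta(t)}{t(t+1)}\qquad(t<1/x,\ t\ne0,-1),\tag{6}$$

and the integral converges absolutely.

**Step 2: exponential smoothing makes $H$ nonnegative.** Let

$$\nu(w)=\frac{e^{-w/x}-e^{-w/x_1}-e^{-w/x_2}}{w}.$$

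The function $we^{w/x}\nu(w)$ increases from $-1$ to $1$, so $\nu$ crosses upward. For $v>0$,

$$H(v)=e^v\int_v^\infty e^{-u}\int_u^\infty\nu(w)\,dw\,du .$$

Two applications of Lemma B.2 show that $H$ crosses upward. By (6) and Lemma B.1,

$$\int_0^\infty e^{-\alpha w}H(w)\,dw=\frac{\Delta(-\alpha)}{\alpha(\alpha-1)}\ge0.$$

The last part of Lemma B.2 now gives, for every $v\in\mathbb R$,

$$\mathbb E\,H(v+G_1/\alpha)=\alpha e^{\alpha v}\int_{\max\{v,0\}}^\infty e^{-\alpha w}H(w)\,dw\ge0.\tag{7}$$

**Step 3: interpolation.** For $\theta\in[0,1]$, use independent Gamma variables to define

$$\Lambda_\theta=xG_{k\theta}-k\theta\ln(1+x)+\sum_{i=1}^2\Big(x_iG^{(i)}_{k(1-\theta)}-k(1-\theta)\ln(1+x_i)\Big).$$

Its logarithmic moment generating function is $k(\psi_{x_1}+\psi_{x_2}+\theta\Delta)$. We claim that, for almost every $\epsilon$,

$$\delta_{W_x}(\epsilon)-\delta_{W_{x_1}\otimes W_{x_2}}(\epsilon)=k\int_0^1\mathbb E\,H(\epsilon-\Lambda_\theta)\,d\theta.\tag{8}$$

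For $0<t<1/x$, both sides are absolutely integrable against $e^{t\epsilon}\,d\epsilon$. By (6), the right side integrates to

$$\frac{k\Delta(t)}{t(t+1)}\int_0^1e^{k(\psi_{x_1}(t)+\psi_{x_2}(t)+\theta\Delta(t))}\,d\theta=\frac{e^{k\psi_x(t)}-e^{k(\psi_{x_1}(t)+\psi_{x_2}(t))}}{t(t+1)}.$$

By (P3), the left side has the same integral. Uniqueness of the two-sided Laplace transform proves (8).

**Step 4: adding the opposite factor.** By (4), the loss of $\overline W_z$ is $k\ln(1+z)-G_k/\alpha$, which has a density. So (P1) and (8) give, for every $\epsilon$,

$$\delta_{W_x\otimes\overline W_z}(\epsilon)-\delta_{W_{x_1}\otimes W_{x_2}\otimes\overline W_z}(\epsilon)=k\int_0^1\mathbb E\,H\big(\epsilon-\Lambda_\theta-k\ln(1+z)+G_k/\alpha\big)\,d\theta,$$

with $G_k$ independent of $\Lambda_\theta$. Since $k\ge1$, we can write $G_k$ as an independent sum $G_{k-1}+G_1$. Condition on everything except $G_1$ and apply (7). The right side is nonnegative. □

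*Proof of Theorem 2.1.* Take the lists $(x_i)$ and $(z_j)$ from Lemma 2.4. By (P1), we may append entries so that each list sums to exactly $s$.

Call a merge *allowed* if it replaces two entries of one list by their sum, and that sum is at most $2$ and at most twice some entry of the other list. By Lemma 2.5, (P1) and (P2), an allowed merge produces a dominating pair. Perform allowed merges until none remains. The process ends because each merge shortens a list.

We claim that any two entries of the same final list sum to more than $2$. By symmetry, assume that a largest entry overall lies in $(z_j)$. Any two entries of $(x_i)$ sum to at most twice that entry. Their merge is not allowed, so they sum to more than $2$.

It follows that either $(x_i)$ is the single entry $s$, or $\max_ix_i>1$. In both cases, two entries of $(z_j)$ with sum at most $2$ would form an allowed merge. This proves the claim.

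**Part 1.** If $s\le2$, the claim forces both lists to be the single entry $s$. Thus $(P_\gamma,P_{\gamma'})\preceq W_s\otimes\overline W_s$. The stated rank-one matrices have $A=se_1e_1^\top$ and $A'=se_2e_2^\top$. They therefore have profile $\delta_{b,s}$, for every $s>0$ and $b\ge1$.

**Part 2.** In a final list with $j\ge2$ entries, the average sum of two entries is $2s/j$. This exceeds $2$, so $j<s$. Hence each list has at most $n$ entries, and we can take

$$\beta=\sum_i\sqrt{b\sigma^2x_i}\;e_ie_i^\top,\qquad\beta'=\sum_j\sqrt{b\sigma^2z_j}\;e_je_{n+j}^\top.$$

**Part 3.** Let $s=3$, $\gamma=\tau e_1e_1^\top$ and $\gamma'=\frac\tau{\sqrt2}(e_1e_2^\top+e_2e_3^\top)$. These matrices give the pair $W_3\otimes\overline W_{3/2}\otimes\overline W_{3/2}$.

Suppose that $W_3\otimes\overline W_3$ dominated it. Apply (P3) with $t=\alpha-1\in(0,1/3)$ and cancel the finite contribution of $W_3$. This gives $\psi_3(-\alpha)\ge2\psi_{3/2}(-\alpha)$. Let $\alpha\uparrow4/3$ and use the identity (5). We obtain $3\ell(4)\ge4\ell(3)$, which is false because $(9/5)^3<5.9<(25/16)^4$. □

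### B.2 Proofs of Corollary 2.2 and Theorem 2.3

*Proof of Corollary 2.2.* Put $y=s/(1+s)$. The extremal pair has loss $\Lambda_*=sG-yG'$. For $0<t<1/s$,

$$\ln\mathbb Ee^{t\Lambda_*}=-k\ln(1-ts)-k\ln(1+ty)=-k\ln\Big(1-\frac{t(t+1)s^2}{1+s}\Big).\tag{9}$$

The expectation is infinite for $t\ge1/s$. For $b\ge2$, the corollary follows from Theorem 2.1(1) and (P3), with $t=\alpha-1$. For fixed $A$ and $A'$, the divergence is proportional to the number of rows. So the case $b=2$ implies the case $b=1$. □

*Proof of Theorem 2.3.* **Part 1.** The extremal pair shows that the condition is necessary. For sufficiency, it is enough by Theorem 2.1(1) to show that the condition forces $s\le2$.

When $b=2$, the variables $G,G'$ are exponential, and $\mathbb P(\Lambda_*>v)=\frac{1+s}{2+s}e^{-v/s}$ for $v\ge0$. Hence $\delta_{2,s}(\epsilon)=\frac s{2+s}e^{-\epsilon/s}$. If $s>2$, then (P1) gives

$$\delta_{b,s}(\epsilon)\ge\delta_{2,s}(\epsilon)>\tfrac12e^{-\epsilon/2}\ge\delta.$$

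**Part 2.** Condition (2) reads $s\big(\sqrt{b(2L+\epsilon)}+L\big)\le\epsilon$. In particular $s\le\epsilon/L\le2$. Let $\Lambda$ be the loss of any pair of inputs. By Corollary 2.2, $\ln\mathbb Ee^{t\Lambda}$ is at most (9).

Use $-\ln(1-u)\le u+\frac{u^2}{2(1-u)}$, $-\ln(1+u)\le-u+\frac{u^2}2$ and $0\le s-y\le s^2$. We get

$$\ln\mathbb Ee^{t\Lambda}\le\frac{bs^2t}{2}+\frac{bs^2t^2}{2(1-ts)},\qquad0<t<1/s.$$

If $\ln\mathbb Ee^{tX}\le vt^2/(2(1-ct))$ for $0<t<1/c$, then $\mathbb P(X>\sqrt{2vL}+cL)\le e^{-L}$ (Boucheron et al., 2013, Section 2.4). With $\mu=s\sqrt b$, this gives

$$\mathbb P\big(\Lambda>\mu^2/2+\mu\sqrt{2L}+sL\big)\le\delta.$$

Now $\mu/2\le\epsilon/(2\sqrt{2L+\epsilon})\le\sqrt{2L+\epsilon}-\sqrt{2L}$. So the threshold is at most $\mu\sqrt{2L+\epsilon}+sL\le\epsilon$. The profile at $\epsilon$ is therefore at most $\mathbb P(\Lambda>\epsilon)\le\delta$.

**Part 3.** Let $g,g'\sim\mathcal N(0,I_b)$ and $\zeta\sim\mathcal N(0,1)$ be independent. Then

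$$G-G'\overset d=\Big\langle\frac{g+g'}{\sqrt2},\frac{g-g'}{\sqrt2}\Big\rangle\overset d=|g|\,\zeta.$$

Put $u=\sqrt{L/8}\ge1$, and let $\Phi$ be the standard normal distribution function. The Paley–Zygmund inequality gives $\mathbb P(|g|\ge\sqrt b/2)\ge\frac9{16}\cdot\frac b{b+2}\ge\frac3{16}>\Phi(-1)$. Also $\mathbb P(|g|\ge u)\ge\Phi(-u)$. Hence, with probability at least $\Phi(-u)^2$,

$$G-G'\ge u\max\{\sqrt b/2,\,u\}\ge(\sqrt{bL}+L)/16.$$

For $u\ge1$ we have $\Phi(-u)\ge e^{-2u^2}$. This holds at $u=1$, and the derivative of $-\ln\Phi(-u)$ is at most $u+1/u\le4u$. So the event above has probability at least $e^{-4u^2}=\sqrt\delta$.

Suppose that the claimed lower bound fails. Then $s>32\epsilon/(\sqrt{bL}+L)$, so $\Lambda_*\ge s(G-G')\ge2\epsilon$ on this event. Consequently

$$\delta_{b,s}(\epsilon)\ge(1-e^{-\epsilon})\sqrt\delta>\tfrac\epsilon2\sqrt\delta\ge\delta,$$

and $\sigma^2$ is not admissible. □

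### B.3 Proof of Theorem 2.6

Rényi divergence adds over independent rows, so we first treat one row. All implied constants are absolute. Define $A,A'$ as in Appendix B.1. Now $\|A\|_{\rm F},\|A'\|_{\rm F}\le s$. Put $\kappa=Ks$, so that $\alpha\kappa\le1/64$.

After division by $\sigma$, row $i$ equals $U=\gamma^\top\rho_i/(\sqrt b\,\sigma)$ plus standard Gaussian noise. The vector $U$ is centered, has covariance $A$, and satisfies $\mathbb Ee^{\langle w,U\rangle}\le e^{Kw^\top Aw/2}$. Relative to the standard Gaussian measure $\varphi$ on $\mathbb R^r$, the row has density

$$p(v)=\mathbb E\exp\big(\langle U,v\rangle-|U|^2/2\big).$$

Define $U'$ and $q$ in the same way from $\gamma'$.

For independent vectors $U_1,\dots,U_n$ of either kind, with corresponding densities $p_1,\dots,p_n$, Gaussian integration gives

$$\mathbb E_\varphi\prod_ip_i=\mathbb E\exp\sum_{i<j}\langle U_i,U_j\rangle.\tag{10}$$

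The exponent is affine in each vector. So replacing the vectors one at a time by independent centered Gaussians, of covariance $KA$ or $KA'$, cannot decrease the expectation. The same is true if the exponent is multiplied by a constant.

**Step 1: second moments.** Let $V=\langle U,U'\rangle$ with $U,U'$ independent. For $|\lambda|\kappa<1$, Gaussian replacement and $K^2\operatorname{tr}(AA')\le\kappa^2$ give

$$\mathbb Ee^{\lambda V}\le\det\big(I-\lambda^2K^2A^{1/2}A'A^{1/2}\big)^{-1/2}\le(1-\lambda^2\kappa^2)^{-1/2}.$$

Hence $\mathbb Ee^{|V|/(2\kappa)}\le3$. Since $\mathbb EV=0$ and $\mathbb EV^2=\operatorname{tr}(AA')$, Taylor's theorem gives

$$\mathbb E_\varphi[pq]=\mathbb Ee^V=1+\tfrac12\operatorname{tr}(AA')+O(\kappa^3).$$

The same estimates apply to $p^2$ and $q^2$. Therefore

$$\mathbb E_\varphi(p-q)^2=\tfrac12\|A-A'\|_{\rm F}^2+O(\kappa^3),\qquad\mathbb E_\varphi(p-1)^2\le(1-\kappa^2)^{-1/2}-1\le\kappa^2.\tag{11}$$

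**Step 2: the upper tail of $\ln p$.** Let $n=\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa)$, and let $a_l$ be the eigenvalues of $KA$. Gaussian replacement in (10) gives

$$\mathbb E_\varphi p^n\le\prod_l\big(1-(n-1)a_l\big)^{-1/2}(1+a_l)^{-(n-1)/2}\le e^{n^2\kappa^2/2}\le2.$$

The middle inequality uses $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$ and $\ln(1+u)\ge u-u^2/2$; the linear terms cancel. By Markov's inequality, $\varphi(\ln p>4\kappa u)\le2e^{-u}$ for $u\ge0$.

**Step 3: the lower tail of $\ln p$.** If $|\ln p|\ge4\kappa$, then $|p-1|\ge3\kappa$. So (11) and Chebyshev's inequality give

$$\varphi(|\ln p|\ge4\kappa)\le1/9<\Phi(-1).$$

Ehrhard's inequality (Ehrhard, 1983) states that, for convex sets $E_0,E_1$ of positive measure and $0<\theta<1$,

$$\Phi^{-1}\big(\varphi(\theta E_0+(1-\theta)E_1)\big)\ge\theta\,\Phi^{-1}(\varphi(E_0))+(1-\theta)\,\Phi^{-1}(\varphi(E_1)).$$

The function $\ln p$ is convex, by Hölder's inequality. For $u>1$, take $E_0=\{\ln p\le-4\kappa u\}$, $E_1=\{\ln p\le4\kappa\}$ and $\theta=2/(1+u)$. Then $\theta E_0+(1-\theta)E_1\subseteq\{\ln p\le-4\kappa\}$.

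Unless $E_0$ is null, it follows that $-1\ge\theta\,\Phi^{-1}(\varphi(E_0))+1-\theta$. In either case $\varphi(E_0)\le\Phi(-u)\le e^{-u}$.

Put $Z=|\ln p|+|\ln q|$. Steps 2 and 3, applied to both densities, give $\varphi(Z>8\kappa u)\le6e^{-u}$ for all $u\ge0$. Since $32\alpha\kappa\le1/2$, we conclude that

$$\mathbb E_\varphi[Z^3e^{4\alpha Z}]=O(\kappa^3).\tag{12}$$

**Step 4: expanding the divergence.** Expand $(p/q)^\alpha$ to second order around $1$ and multiply by $q$. This gives

$$p^\alpha q^{1-\alpha}=q+\alpha(p-q)+\tfrac12\alpha(\alpha-1)(p-q)^2\,\Theta,$$

where $\Theta=q^{-1}\eta^{\alpha-2}$ for some $\eta$ between $1$ and $p/q$.

We have $|\ln\Theta|\le2\alpha Z$, so $|\Theta-1|\le2\alpha Ze^{2\alpha Z}$. Also $|p-q|\le Ze^Z$. By (12), $\mathbb E_\varphi[(p-q)^2|\Theta-1|]=O(\alpha\kappa^3)$. Together with (11), this yields

$$X:=\mathbb E_\varphi[p^\alpha q^{1-\alpha}]-1=\tfrac14\alpha(\alpha-1)\big(\|A-A'\|_{\rm F}^2+O(\alpha\kappa^3)\big).$$

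In particular $0\le X=O(\alpha(\alpha-1)\kappa^2)$. Since $|\ln(1+X)-X|\le X^2/2$ and $\alpha\kappa\le1$, the divergence of one row is

$$\frac{\ln(1+X)}{\alpha-1}=\frac\alpha4\|A-A'\|_{\rm F}^2+O(\alpha^2\kappa^3).$$

Summing over the $b$ rows proves the first assertion.

**Step 5: conversion to DP.** Take $\alpha=1+2L/\epsilon\le3L/\epsilon$. For a large enough $C'$, the noise condition gives $\alpha K^3s\le\min\{1/64,1/(2C)\}$ and $bs^2\le\epsilon^2/(6L)$.

Since $\operatorname{tr}(AA')\ge0$, we have $\|A-A'\|_{\rm F}^2\le2s^2$. The first assertion therefore gives $D_\alpha\le\alpha bs^2\le\epsilon/2$. A uniform bound $D_\alpha\le\epsilon_0$ implies $(\epsilon_0+L/(\alpha-1),\delta)$-DP (Mironov, 2017, Proposition 3), which completes the proof. □

### B.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $\mathcal F=W_s\otimes\overline W_s$, and let $\mathcal E_t$ be the pair of laws of $(Y_1,\dots,Y_t)$.

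Condition on a history $h=(Y_1,\dots,Y_{t-1})$. Because $R_t$ and $\xi_t$ are fresh, the two conditional laws of $Y_t$ are mixtures $\int P_\gamma\,\pi_h(d\gamma)$ and $\int P_{\gamma'}\,\pi'_h(d\gamma')$ over the Frobenius ball.

Theorem 2.1 gives $P_\gamma(S)-e^\epsilon P_{\gamma'}(S)\le\delta_{\mathcal F}(\epsilon)$ for every event $S$ and every real $\epsilon$. Integrating against $\pi_h\otimes\pi'_h$ shows that $\mathcal F$ dominates the conditional pair. The chain rule for likelihood ratios and (P1) now give

$$\delta_{\mathcal E_t}(\epsilon)\le\mathbb E\,\delta_{\mathcal F}(\epsilon-\Lambda_{\mathcal E_{t-1}})=\delta_{\mathcal E_{t-1}\otimes\mathcal F}(\epsilon).$$

By induction, $\mathcal E_T\preceq\mathcal F^{\otimes T}$, whose profile is $\delta_{bT,s}$. Using the extremal pair in every round gives equality. □

*Proof of Corollary 3.2.* Condition on the client selections, which do not depend on the data. In each round, place the $N$ clipped adapters side by side. The resulting matrix has $Nr$ columns and squared Frobenius norm at most $N\tau_B^2$. The $N$ messages together form one SGMM release of this matrix.

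The noise condition gives $s=N\tau_B^2/(b\sigma^2)\le\epsilon/\big(\sqrt{bT(2L+\epsilon)}+L\big)\le2$. Theorem 3.1 bounds the profile by $\delta_{bT,s}$. Theorem 2.3(2), applied with $bT$ rows and this value of $s$, gives $\delta_{bT,s}(\epsilon)\le\delta$. □
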